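# A SHORT CONVERGENCE PROOF FOR THE INCREMENTAL GRADIENT METHOD WITH MOMENTUM TERM AND ADAPTIVE STEPSIZE RULE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Tseng's global convergence theorem for the incremental gradient method with momentum term and adaptive stepsize rule. The proof needs no explicit estimate of the descent per iteration. It rests on one observation: if the stepsizes are summable, then the iterates converge, and the rejected trials force the limit to be stationary. This observation shows both that the method is well defined and that it converges. The argument covers every momentum parameter in $[0,1)$ and does not require the stepsize rule to know any Lipschitz constant.

**Key words.** incremental gradient method, momentum, adaptive stepsize, nonmonotone backtracking, global convergence

**AMS subject classifications.** 49M37, 65K05, 90C30

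## 1. Introduction.

Let $f_1,\dots,f_m:\Re^n\to\Re$ be continuously differentiable, and suppose that we wish to minimize

$$f(x)=\sum_{i=1}^m f_i(x). \tag{1}$$

The incremental gradient method with momentum term, known in neural network training as on-line backpropagation with momentum, visits the $f_i$ cyclically. From $x_1^0\in\Re^n$ and $d_0^0=0$ it computes, for $t=0,1,\dots$ and $i=1,\dots,m$,

$$x_{i+1}^t:=x_i^t-\alpha^t d_i^t,\qquad x_1^{t+1}:=x_{m+1}^t, \tag{2}$$

$$d_i^t:=\nabla f_i(x_i^t)+\zeta d_{i-1}^t,\qquad d_0^{t+1}:=d_m^t. \tag{3}$$

Here $\alpha^t>0$ is the stepsize and $\zeta\in[0,1)$ is the momentum parameter.

Early analyses of incremental methods either drove the stepsize to zero [4], [5] or demanded descent at every iteration [3]. Tseng [10] introduced a rule that tests $f$ against a moving threshold at selected iterations only, and reduces the stepsize only after a failed test. His main theorem [10, Proposition 3.4] states that, for $\zeta^m<1/2$, the rule is well defined and the gradients at the tested points tend to zero, unless the method stops at a stationary point or the values of $f$ are unbounded below. Its proof is built on an explicit bound for $f(x_1^{t+1})-f(x_1^t)$ in terms of the whole history of the method [10, Lemma 3.3]. This bound is summed and matched with the threshold term by term. An argument about repeated crossings of an interval by the gradient norms then completes the proof.

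Later work has mostly concerned other stepsize rules. Tran, Nguyen, and Tran-Dinh [9] give complexity bounds for prescribed stepsizes. Qiu, Ma, and Milzarek [6] use proxy iterates and a Lyapunov sequence to prove convergence for every momentum parameter in $[0,1)$, without bounded gradients. Their stepsizes satisfy $\sum_t\alpha^t=\infty$ and $\sum_t(\alpha^t)^3<\infty$, and each $f_i$ is bounded below with a globally Lipschitz gradient. Seccia, Coppola, Liuzzi, and Palagi [7] analyze a different adaptive rule, without momentum. These results do not say when Tseng's test is passed, and we know of no proof of his theorem other than the original one.

In this paper we prove the theorem, for a larger set of parameters, by a limiting argument (see Proposition 3.3). The method can fail only by stalling, either in an endless search for a stepsize or through summable stepsizes. In both cases a sequence of rejected trials shrinks to a single point $\bar x$. Along these trials the momentum has, in the limit, no effect other than to multiply $\nabla f(\bar x)$ by $1/(1-\zeta)$. The failed tests then imply $\nabla f(\bar x)=0$ (see Lemma 3.2). No descent lemma, proxy iterate, or explicit bound on the acceptable stepsizes is needed.

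Several ingredients are known. Applying the mean value theorem to the last rejected stepsize is the classical treatment of the Armijo rule [1, Proposition 1.2.1]. For $\zeta=0$, the limit of the direction of an iteration is computed in [7, Proposition 3]. That momentum amounts to a rescaling of small stepsizes is also familiar; see, e.g., [11]. The bound (11) below is a weak form of [10, (13)]. Finally, our use of cubes in place of the crossing argument is a discrete version of a device from control theory, connected with Tao's variant of Barbălat's lemma [8]; see also [2, section 2]. We prove everything that we use beyond elementary calculus.

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm. Superscripts on $\zeta$ and $\omega$ are exponents. A *step* is one move from $x_i^t$ to $x_{i+1}^t$, and *iteration* $t$ consists of the $m$ steps from $x_1^t$ to $x_1^{t+1}$.

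## 2. Method description.

This section recalls the hypothesis and the method of [10], keeping the names of the parameters used there.

**Assumption A.** For some $\eta>f(x_1^0)$ and $\rho>0$, each $\nabla f_i$ is bounded, and is Lipschitz continuous with a constant $\lambda_i\ge0$, on

$$\mathcal R:=\{x+y \;:\; f(x)\le\eta,\ \|y\|\le\rho\}.$$

We write $\lambda:=\lambda_1+\cdots+\lambda_m$.

**Incremental gradient method (with momentum term).** Fix $\zeta\in[0,1)$, $\omega\in(0,1)$, and an infinite set $T\subseteq\{1,2,\dots\}$ with $1\in T$. Fix $\delta_2,\delta_3\ge0$ and $\epsilon_0,\epsilon_1,\epsilon_2,\epsilon_3>0$ such that

$$\delta_2+\epsilon_1<\frac1{1-\zeta},\qquad \epsilon_2\frac{\zeta^m}{1-\zeta^m}<\eta-f(x_1^0). \tag{4}$$

Let $\kappa:=1+\zeta+\cdots+\zeta^{m-1}$. Along with (2)–(3), compute

$$g^t:=\sum_{i=1}^m\nabla f_i(x_i^t),\qquad \beta^t:=\max\Big\{\|g^t\|,\ \sum_{i=1}^m\|d_i^t\|\Big\} \tag{5}$$

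and, starting from $p^1=u^1=a^1=0$ and $q^0=v^0=b^0=0$,

$$\begin{aligned}
p^{t+1}&:=p^t+\alpha^t\|g^t\|^2, & u^{t+1}&:=u^t+a^t, & a^{t+1}&:=\zeta^m a^t+\kappa\,\alpha^t\|g^t\|^2,\\
q^{t+1}&:=q^t+(\alpha^t\beta^t)^2, & v^{t+1}&:=v^t+b^t, & b^{t+1}&:=\zeta^m b^t+\kappa\,(\alpha^t\beta^t)^2.
\end{aligned} \tag{6}$$

For $t\ge1$, the *threshold*, which depends only on iterations $0,\dots,t-1$, is

$$\eta_t:=\eta-(\delta_2+\epsilon_1)p^t-\delta_3q^t+(1-\zeta)(\delta_2u^t+\delta_3v^t)-\epsilon_2\frac{\zeta^{tm}}{1-\zeta^m}. \tag{7}$$

*Step 0.* Accept as $\alpha^0$ the first of $\epsilon_0,\omega\epsilon_0,\omega^2\epsilon_0,\dots$ that gives $x_2^0,\dots,x_{m+1}^0\in\mathcal R$ and

$$f(x_1^1)\le\eta_1=\eta-\delta_3(\alpha^0\beta^0)^2-\epsilon_2\frac{\zeta^m}{1-\zeta^m}.$$

*Step 1.* Take each $s\in T$ in increasing order, and let $h$ be its successor in $T$. Stop if $\nabla f(x_1^s)=0$. Otherwise search through $\alpha=\alpha^{s-1},\omega\alpha^{s-1},\omega^2\alpha^{s-1},\dots$. For each $\alpha$ make a *trial*: starting from $x_1^s$ and $d_0^s$, run iterations $s,\dots,h-1$ with $\alpha^s=\cdots=\alpha^{h-1}=\alpha$. Accept the first trial for which

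$$x_2^t,\dots,x_{m+1}^t\in\mathcal R,\qquad t=s,\dots,h-1, \tag{8}$$

$$f(x_1^h)\le\eta_h, \tag{9}$$

$$\|\nabla f(x_1^s)-g^s\|\le\epsilon_3\|g^s\|. \tag{10}$$

The earlier trials of the search are *rejected*, and everything computed in them is discarded.

The method of [10] imposes the second inequality in (4) and takes

$$\zeta^m<\frac12,\qquad \delta_2=\frac{\zeta^m}{2(1-\zeta)},\qquad \delta_3=\frac{\lambda(1+\zeta^m)}2,\qquad \epsilon_1<\delta_1:=\frac{1-2\zeta^m}{1-\zeta}.$$

Then $\delta_2+\epsilon_1<(1-\tfrac32\zeta^m)/(1-\zeta)$, so the first inequality in (4) also holds. Every instance of Tseng's method is therefore an instance of the one above. As in [10], the set $\mathcal R$ may be unbounded and nonconvex, and the gaps of $T$ may be unbounded.

## 3. Global convergence analysis.

Assumption A is in force throughout this section. We need only two facts about the threshold: it falls without bound if $p^t\to\infty$, and it does not fall too fast.

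**LEMMA 3.1.** *For any positive stepsizes and any $t\ge1$,*

$$\eta_t\le\eta-\epsilon_1p^t, \tag{11}$$

$$\eta_t-\eta_{t+1}\le(\delta_2+\epsilon_1)\alpha^t\|g^t\|^2+\delta_3(\alpha^t\beta^t)^2-\epsilon_2\zeta^{tm}. \tag{12}$$

*Proof.* All quantities in (6) are nonnegative. Since $\kappa(1-\zeta)=1-\zeta^m$, the sequences $p^t-(1-\zeta)u^t$ and $a^t/\kappa$ both have the increments $\alpha^t\|g^t\|^2-(1-\zeta)a^t$. Both start at zero, so they coincide, and hence $(1-\zeta)u^t\le p^t$. In the same way, $(1-\zeta)v^t\le q^t$. Substituting these bounds in (7) gives (11). For (12), subtract consecutive instances of (7) and use $u^{t+1}\ge u^t$ and $v^{t+1}\ge v^t$. □

Let $M$ be a common bound for $\|\nabla f_1\|,\dots,\|\nabla f_m\|$ on $\mathcal R$, and let $\Delta:=M/(1-\zeta)$. Since $M+\zeta\Delta=\Delta$, induction in (3) gives

$$\|d_i^t\|\le\Delta\quad\text{whenever $x_i^t$ and all earlier iterates lie in $\mathcal R$.} \tag{13}$$

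In particular, this bound holds in all accepted iterations.

The next lemma is the core of the proof. It includes the case of an endless search, in which only finitely many iterations are accepted. By the limit of a finite sequence we mean its last term.

**LEMMA 3.2.** *Suppose that Step 1 rejects infinitely many trials and that the sum of $\alpha^t$ over the accepted iterations is finite. Then the accepted iterates $x_1^0,x_2^0,\dots$ have a limit $\bar x$, and $\nabla f(\bar x)=0$.*

*Proof.* By (13) the accepted steps have finite total length, so $\bar x$ exists. Suppose that $\bar g:=\nabla f(\bar x)\ne0$.

We first select a sequence of rejected trials whose data $s,h,\alpha$ satisfy

$$x_1^s\to\bar x,\qquad (h-s)\alpha\to0. \tag{14}$$

If some search never ends, take its trials. Then $s$ and $h$ are fixed, $x_1^s=\bar x$, and $\alpha\to0$. Otherwise infinitely many searches contain a rejection, and we take the last rejected trial of each. Then $s\to\infty$, and the accepted stepsizes $\alpha^s,\dots,\alpha^{h-1}$ all equal $\omega\alpha$. Hence $(h-s)\alpha=(\alpha^s+\cdots+\alpha^{h-1})/\omega\to0$ by summability.

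For the rest of the proof, limits are taken along this sequence of trials. For each trial, $x_i^t,d_i^t,g^t,\beta^t,\eta_t$ refer to the run formed by the accepted iterations $0,\dots,s-1$ followed by that trial.

We next determine which test fails. The previous acceptance and (11) give $f(x_1^s)\le\eta_s\le\eta$, so $\mathcal R$ contains the closed ball of radius $\rho$ about $x_1^s$. By (14) we may assume that $r:=m(h-s)\alpha\Delta\le\rho$. The trial has $m(h-s)$ steps, and by (13) each has length at most $\alpha\Delta$ as long as the trial has not left this ball. By induction on the steps, all its iterates lie within $r$ of $x_1^s$. Thus (8) holds and, since $r\to0$, the iterates of the trials tend to $\bar x$ uniformly. It follows that $g^s$ and $\nabla f(x_1^s)$ both tend to $\bar g\ne0$, so (10) eventually holds as well. After discarding finitely many trials, we may therefore assume that each one violates (9).

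Since $f(x_1^s)\le\eta_s$ and $f(x_1^h)>\eta_h$, each trial contains an iteration $t\in\{s,\dots,h-1\}$ with

$$f(x_1^t)-f(x_1^{t+1})<\eta_t-\eta_{t+1}.$$

Fix such a $t$ for each trial, and put $D:=\sum_{i=1}^m d_i^t$. By the mean value theorem, the left-hand side equals $\alpha\langle\nabla f(\xi),D\rangle$ for some $\xi$ between $x_1^t$ and $x_1^{t+1}$. Using (12) and dividing by $\alpha$, we get

$$\langle\nabla f(\xi),D\rangle+\epsilon_2\frac{\zeta^{tm}}{\alpha}<(\delta_2+\epsilon_1)\|g^t\|^2+\delta_3\alpha(\beta^t)^2. \tag{15}$$

Here $\nabla f(\xi)\to\bar g$, $g^t\to\bar g$, $\alpha\to0$, and $\|D\|\le\beta^t\le m\Delta$. Thus (15) shows that $\zeta^{tm}/\alpha$ is bounded, so $\zeta^{tm}\to0$. Consequently, either $\zeta=0$ or $t\to\infty$.

In both cases,

$$D\to\frac{\bar g}{1-\zeta}. \tag{16}$$

If $\zeta=0$, this holds because $D=g^t$. If $t\to\infty$, number the gradients consecutively by $G_{\tau m+i}:=\nabla f_i(x_i^\tau)$ for $1\le i\le m$, and set $G_k:=0$ for $k\le0$. Unrolling (3) gives

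$$D=\sum_{j=0}^\infty\zeta^j\,\big(G_{tm+1-j}+\cdots+G_{tm+m-j}\big).$$

For fixed $j$ and large $t$, the sum in parentheses contains exactly one gradient of each $f_i$. Each gradient is evaluated either at an iterate of the trial or at an accepted iterate whose index tends to infinity. These points tend to $\bar x$, so the sum in parentheses tends to $\bar g$. Its norm never exceeds $mM$, and (16) follows by dominated convergence.

Finally, drop the nonnegative term $\epsilon_2\zeta^{tm}/\alpha$ from (15) and pass to the limit:

$$\frac{\|\bar g\|^2}{1-\zeta}\le(\delta_2+\epsilon_1)\|\bar g\|^2.$$

Since $\bar g\ne0$, this contradicts (4). □

We can now prove the main result. It contains [10, Proposition 3.4], whose alternative (ii) is the weaker statement $\liminf_{t\to\infty}f(x_1^t)=-\infty$.

**PROPOSITION 3.3.** *Under Assumption A, every stepsize search in the method of section 2 terminates, so the iterates and stepsizes are well defined. Moreover, at least one of the following holds:*

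(i) *$\nabla f(x_1^s)=0$ for some $s\in T$;*

(ii) *$f(x_1^s)\to-\infty$ as $s\to\infty$ in $T$;*

(iii) *$g^t\to0$ as $t\to\infty$, and $\nabla f(x_1^s)\to0$ as $s\to\infty$ in $T$.*

*Proof.* The points $x_i^0$ and the number $\beta^0$ depend continuously on $\alpha^0\ge0$. At $\alpha^0=0$, all these points equal the interior point $x_1^0$ of $\mathcal R$, and $f(x_1^1)<\eta_1$ by (4). Hence Step 0 terminates. If the search at some $s\in T$ never ended, Lemma 3.2 would give $\nabla f(x_1^s)=0$, and the method would have stopped before that search. So the method is well defined.

Suppose that neither (i) nor (ii) holds. We have $f(x_1^s)\le\eta_s\le\eta-\epsilon_1p^s$ for all $s\in T$. Therefore the nondecreasing sequence $p^t$ has a finite limit:

$$\sum_{t=1}^\infty\alpha^t\|g^t\|^2<\infty. \tag{17}$$

The stepsizes never increase, so by (13) the points $x_i^t,x_i^{t+1}\in\mathcal R$ are joined by $m$ steps of length at most $\alpha^t\Delta$. Thus $\|g^{t+1}-g^t\|\le c\,\alpha^t$ with $c:=\lambda m\Delta$. Convexity of the cube on $[0,\infty)$ now gives, for $t\ge1$,

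$$\|g^{t+1}\|^3-\|g^t\|^3\ \ge\ 3\|g^t\|^2\big(\|g^{t+1}\|-\|g^t\|\big)\ \ge\ -3c\,(p^{t+1}-p^t).$$

So $\|g^t\|^3+3c\,p^t$ is nondecreasing. It is bounded, by (17) and $\|g^t\|\le mM$, and therefore converges. Since $p^t$ converges, $\|g^t\|$ has a limit $\ell$.

Suppose that $\ell>0$. Then (17) gives $\sum_t\alpha^t<\infty$. In particular, the stepsize is reduced infinitely often, so infinitely many trials are rejected. By Lemma 3.2 the iterates converge to a stationary point $\bar x$. But then $g^t\to\nabla f(\bar x)=0$, a contradiction.

Hence $g^t\to0$, and (10) gives $\|\nabla f(x_1^s)\|\le(1+\epsilon_3)\|g^s\|\to0$ along $T$. □

If the method does not stop, it follows that every cluster point of $\{x_1^s\}_{s\in T}$ is stationary, because in case (ii) this sequence has no cluster point.

The proof uses neither $\zeta^m<1/2$ nor the value of $\delta_3$. With Tseng's choice of $\delta_2$, the first inequality in (4) holds for every $\zeta\in[0,1)$ and every $\epsilon_1\in(0,1)$. The Lipschitz constants enter the rule only through $\delta_3$, so the conclusion remains valid when they are guessed, as they are in the experiments of [10, section 6].

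The proof does not supply an explicit acceptable stepsize such as [10, (25)]. We have not treated the two further results of that paper, on a growth condition [10, Proposition 4.2] and on a projected variant of the method [10, Proposition 5.4].

## REFERENCES

[1] D. P. BERTSEKAS, *Nonlinear Programming*, 2nd ed., Athena Scientific, Belmont, MA, 1999.

[2] B. FARKAS AND S.-A. WEGNER, *Variations on Barbălat's lemma*, Amer. Math. Monthly, 123 (2016), pp. 825–830.

[3] L. GRIPPO, *A class of unconstrained minimization methods for neural network training*, Optim. Methods Software, 4 (1994), pp. 135–150.

[4] Z.-Q. LUO AND P. TSENG, *Analysis of an approximate gradient projection method with applications to the backpropagation algorithm*, Optim. Methods Software, 4 (1994), pp. 85–101.

[5] O. L. MANGASARIAN AND M. V. SOLODOV, *Serial and parallel backpropagation convergence via nonmonotone perturbed minimization*, Optim. Methods Software, 4 (1994), pp. 103–116.

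[6] J. QIU, B. MA, AND A. MILZAREK, *Random Reshuffling with Momentum: Complexity Bounds and Last-iterate Convergence*, preprint, arXiv:2404.18452, 2024; revised 2026.

[7] R. SECCIA, C. COPPOLA, G. LIUZZI, AND L. PALAGI, *Convergence of Ease-Controlled Random Reshuffling Gradient Algorithms under Lipschitz Smoothness*, preprint, arXiv:2212.01848, 2022.

[8] G. TAO, *A simple alternative to the Barbălat lemma*, IEEE Trans. Automat. Control, 42 (1997), p. 698.

[9] T. H. TRAN, L. M. NGUYEN, AND Q. TRAN-DINH, *SMG: A Shuffling Gradient-Based Method with Momentum*, preprint, arXiv:2011.11884, 2020.

[10] P. TSENG, *An incremental gradient(-projection) method with momentum term and adaptive stepsize rule*, SIAM J. Optim., 8 (1998), pp. 506–531.

[11] K. YUAN, B. YING, AND A. H. SAYED, *On the Influence of Momentum Acceleration on Online Learning*, preprint, arXiv:1603.04136, 2016.
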